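# What Should AdamW Remember Under Heavy-Tailed Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdamW normalizes its steps by an exponential average of squared gradients. Under heavy-tailed noise, this denominator has been suspected of remembering outliers for too long. We optimize over all ways of weighting past squared gradients and show that the optimum is attained by remembering longer. With inverse-square weights and one shared $\varepsilon$, Adam converges at a dimension-free rate for every tail index $p\in(1,2)$. For balanced curvature, it matches sign-based methods as long as the heterogeneity of the noise across coordinates is $O(T^{4(p-1)^2/(p(3p-2))})$, and no memory matches them beyond this threshold. Its worst-case rate, $T^{-2(p-1)^2/(p(3p-2))}$, is optimal among all memories that favor recent gradients. A second power law, which discounts the current gradient, reaches $T^{-(p-1)/(2p)}$ up to logarithms for arbitrary curvature and noise profiles. This exponent is optimal among all memories.

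## 1 Introduction

Gradient noise in language-model training is often heavy-tailed, and is commonly modeled by a finite $p$th moment with $p<2$ (Zhang et al., 2020; Yu et al., 2026b). In this model, sign descent with momentum reaches average $\ell_1$ gradient norm $O(T^{-(p-1)/(3p-2)})$ with no dimension factor (Yu et al., 2026b). This is the optimal exponent for smooth nonconvex problems (Liu and Zhou, 2025). Yu et al. (2026a) asked whether AdamW (Kingma and Ba, 2015; Loshchilov and Hutter, 2019) can do the same, or whether its second-moment accumulator is a real obstruction. In their corridor example, remembered outliers keep the steps small while the gradient stays large. Kim (2026) found a similar slowdown under finite variance.

Much is now known about the standard accumulators. The AdaGrad rate $\widetilde O(T^{-(3p-4)/(4p)})$ of Liu (2026a) requires $p>4/3$, as do the unclipped Adam guarantees of Liu (2026b) and Pang (2026). Jin et al. (2026) show that Adam with $\beta_2=1-1/T$ and fixed $\varepsilon$ has no vanishing worst-case rate for $p\le6/5$. Closest to our work, Kim and Fan (2026) recover the sign rate by choosing a separate $\varepsilon_i$ from the noise and curvature bounds of each coordinate. With a shared $\varepsilon$, they recover it when both profiles are balanced, and they prove a lower bound of order $T^{-(p-1)/(2p)}$ in general. All of these results fix the accumulator to be an exponential average or a running sum. They do not say how much of the loss comes from using second moments and how much from the way those moments are averaged.

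We separate the two by treating the memory as a design variable. For memories that favor recent gradients, we prove a new lower bound and show that inverse-square weights attain it up to a constant under balanced curvature. For unrestricted memories, we extend the lower bound of Kim and Fan and give a method that attains it up to logarithms. For every $p\in(1,2)$ the resulting exponents are strictly ordered:
$$
\underbrace{\frac{3p-4}{4p}}_{\text{AdaGrad bound}}
<\underbrace{\frac{2(p-1)^2}{p(3p-2)}}_{\text{best recency-weighted memory}}
<\underbrace{\frac{p-1}{2p}}_{\text{best memory}}
<\underbrace{\frac{p-1}{3p-2}}_{\text{sign methods}} .
$$
To our knowledge, these are the first dimension-free guarantees at $p\le4/3$ for a second-moment method with a shared $\varepsilon$ and one sample per step.

The algorithmic ingredients have precedents. Reddi et al. (2018) and Huang et al. (2019) lengthen Adam's memory to repair convergence with bounded gradients, Zhou et al. (2019) delay the denominator, and Pagliardini et al. (2025) mix exponential averages in the numerator.

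## 2 Setup

We work in the gradient-independent setting in which Yu et al. (2026a) state their target. Let $f:\mathbb R^d\to\mathbb R$ satisfy $f(\mathbf x_1)-\inf f\le\Delta$. For positive vectors $\mathbf L,\boldsymbol\sigma$ and $D=\operatorname{diag}(\mathbf L)$, assume
$$
\|\nabla f(\mathbf x')-\nabla f(\mathbf x)\|_{D^{-1}}\le\|\mathbf x'-\mathbf x\|_D\qquad\text{for all }\mathbf x,\mathbf x', \tag{GC}
$$
$$
\mathbb E[\mathbf g_t\mid\mathcal F_{t-1}]=\nabla f(\mathbf x_t),\qquad
\mathbb E\big[|g_{t,i}-\nabla_if(\mathbf x_t)|^p\mid\mathcal F_{t-1}\big]\le\sigma_i^p . \tag{HT}
$$
The noise may depend on the past and may be correlated across coordinates. Throughout, $p\in(1,2)$ and $T\ge2$, and $C$ denotes constants that depend only on $p$. Write
$$
\theta=\frac{p-1}{p},\qquad L=\|\mathbf L\|_1,\qquad \sigma=\|\boldsymbol\sigma\|_1,\qquad \Gamma=\sigma+\sqrt{\Delta L},\qquad
R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|_1 .
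$$
The heterogeneity of the noise and of the curvature is measured by
$$
\kappa_\sigma=\frac{d\|\boldsymbol\sigma\|_2^2}{\sigma^2}\in[1,d],\qquad \kappa_L=\frac{d\|\mathbf L\|_\infty}{L}\in[1,d].
$$
The balanced case $\kappa_L=1$ is ordinary Euclidean smoothness with constant $L/d$.

A *second-moment method* is any coordinate-wise update
$$
\mathbf m_t=\sum_{j=0}^{t-1}a_{t,j}\mathbf g_{t-j},\qquad
\mathbf v_t=\sum_{j=0}^{t-1}w_{t,j}\mathbf g_{t-j}^2,\qquad
\mathbf x_{t+1}=(1-\eta_t\lambda)\mathbf x_t-\frac{\eta_t\mathbf m_t}{\sqrt{\mathbf v_t}+\varepsilon_t}. \tag{1}
$$
All coefficients are deterministic nonnegative scalars shared by the coordinates, with $w_{t,0}>0$, $\eta_t\lambda\le1$ and $0/0=0$. They may be tuned to $T,d,p,\Delta,\mathbf L$ and $\boldsymbol\sigma$. We call $w$ the *memory*.

The method is *recency-weighted* if, for each $t$, the weights $w_{t,j}$ are nonincreasing in $j$ and $a_{t,j}=r_{t,j}w_{t,j}$ with $r_{t,j}$ nonincreasing in $j$. Thus newer gradients count at least as much as older ones, and the numerator forgets at least as fast as the denominator. Examples include AdamW with $\beta_1\le\beta_2$, with or without bias correction, as well as RMSProp and AdaGrad.

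**Remark.** We state results for one sample per step. For mini-batches of $B$ independent samples, the upper bounds hold with $\boldsymbol\sigma$ replaced by $2B^{-\theta}\boldsymbol\sigma$, by the von Bahr–Esseen inequality recalled in Appendix A.

## 3 Optimal Memory

**Problem.** *Under (GC) and (HT), find the best worst-case rate of a second-moment method and a memory that attains it. In particular, determine when some memory matches sign-based methods.*

The benchmark of Yu et al. (2026a) is
$$
R_T^{\rm sign}=(\Delta L)^{\frac{p-1}{3p-2}}\sigma^{\frac p{3p-2}}T^{-\frac{p-1}{3p-2}}
=\sigma\Big(\frac{\Delta L}{\sigma^2T}\Big)^{\frac{\theta}{1+2\theta}}. \tag{2}
$$

Our first method keeps Adam's numerator and changes only its memory. Given an integer $n\ge2$, put $\beta=1-1/n$. *Inverse-square Adam* is (1) with $\lambda=0$, constant $\eta$ and $\varepsilon>0$, $a_{t,j}=\beta^j$ and $w_{t,j}=w_j$, where
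$$
w_0=1,\qquad \beta w_j\le w_{j+1}\le w_j,\qquad \frac1{25}\le w_j\Big(1+\frac jn\Big)^2\le25\qquad(0\le j<T). \tag{3}
$$
This method is recency-weighted. One valid choice is $w_j=(1+j/(2n))^{-2}$. Another needs only $K+1$ ordinary accumulators, where $K=\lceil\log_2T\rceil$:
$$
\mathbf v_t^{(k)}=\Big(1-\frac1{2^kn}\Big)\mathbf v_{t-1}^{(k)}+\mathbf g_t^2,\qquad
\mathbf v_t=\frac{\sum_{k=0}^K4^{-k}\mathbf v_t^{(k)}}{\sum_{k=0}^K4^{-k}},\qquad \mathbf v_0^{(k)}=\mathbf 0. \tag{4}
$$
No schedule $\beta_{2,t}$ produces these weights, because a single accumulator never changes the relative weight of two past gradients. All proofs are in Appendix A.

**Theorem 1 (Inverse-square memory).** *Assume (GC) and (HT).*

*(a) For $T\ge T_0(p,\Delta L\sqrt{\kappa_L}/\sigma^2)$, there are $n,\eta,\varepsilon$ for which inverse-square Adam satisfies*
$$
R_T\le C\kappa_L^{\frac{\theta}{2+4\theta}}R_T^{\rm sign}
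+C\sigma T^{-\theta}\sqrt{\min\big\{\kappa_\sigma,\ T^{\frac{2\theta}{1+2\theta}}\big\}} .
$$

*(b) For $T\ge T_0(p)$, there are $n,\eta$ such that, for all profiles and every $\varepsilon\in(0,\Gamma/d]$,*
$$
R_T\le C\,\Gamma\,T^{-\min\left\{\frac{2\theta^2}{1+2\theta},\ \frac{2\theta}{3+4\theta}\right\}} .
$$
*The minimum equals $\frac{2\theta^2}{1+2\theta}=\frac{2(p-1)^2}{p(3p-2)}$ whenever $p\le(9+\sqrt{17})/8\approx1.64$.*

For balanced curvature, part (a) gives the full benchmark (2), with no logarithm, as long as $\kappa_\sigma\lesssim T^{4\theta^2/(1+2\theta)}$. The shared-$\varepsilon$ guarantee of Kim and Fan (2026) gives (2) when $d\|\boldsymbol\sigma\|_\infty/\sigma=O(1)$, which forces $\kappa_\sigma=O(1)$. Part (b) shows that the method converges for every $p$ even when $\varepsilon$ is negligible.

The inverse square balances two effects. After an outlier of size $G$, the denominator stays above roughly $Gn/j$ at lag $j\ge n$. A comparable outlier arriving at that lag therefore costs about $Gj/n$ in alignment. This cost is *linear in the waiting time*, so it sums to $O(GT/n)$ however the outliers are spaced. With exponential forgetting, the same estimate grows exponentially in $j/n$. On the other hand, $\sum_jw_j^{p/2}=O(n)$ for every $p>1$. The long tail therefore does not enlarge the moment bound on the denominator, which is what controls the corridor effect.

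One can do better by giving up recency weighting at a single lag.

**Theorem 2 (Discounting the current gradient).** *Assume (GC) and (HT). Run (1) with $\lambda=0$, $\mathbf m_t=\mathbf g_t$, $\eta_t=\sqrt{\Delta/L}$, $\varepsilon_t=\Gamma/d$ and*
$$
w_{t,0}=1,\qquad w_{t,j}=(T/j)^{2/p}\quad(1\le j<t).
$$
*Then, for all profiles $\mathbf L$ and $\boldsymbol\sigma$,*
$$
R_T\le C\,\Gamma\log^2(dT)\,T^{-\frac{p-1}{2p}} .
$$

Here the power law estimates the noise scale from the past. The current gradient receives just enough weight to keep the update bounded, so it rarely distorts its own step.

## 4 Matching Barriers

The next theorem shows that neither memory can be improved within its class. Each instance is fixed before the method is chosen, so the bounds cover all schedules for the step size, momentum, memory, $\varepsilon_t$ and weight decay at once.

**Theorem 3 (Lower bounds for all memories).** *Let $2\le\kappa\le d$ and suppose $\sigma T^{-2\theta^2/(1+2\theta)}\le\sqrt{\Delta L}$. There are two convex instances satisfying (GC) and (HT), each with $\mathbf x_1=\mathbf 0$, $\kappa_L=1$ and $\kappa_\sigma\le\kappa$, with the following properties.*

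*(a) On the first, every second-moment method has*
$$
R_T\ge\frac{\sigma T^{-\theta}}{768}\sqrt{\min\{\kappa,\ T^{\theta}\}} .
$$

*(b) On the second, every recency-weighted method has*
$$
R_T\ge\frac{\sigma T^{-\theta}}{768}\sqrt{\min\big\{\kappa,\ T^{\frac{2\theta}{1+2\theta}}\big\}} .
$$

Both instances use the ridge objective and control coordinate of Kim and Fan (2026). With constant probability, such a coordinate reports the wrong sign throughout the run and cancels the progress of the others. Part (a) modifies their construction so that all observed entries have the same magnitude, which makes the memory irrelevant. Its proof therefore also covers AMSGrad, gradient clipping and data-dependent shared schedules. Part (b) replaces their paired coordinates by a sparse corridor. It rests on an exchange inequality, (13) below, which bounds the speed of every recency-weighted method on sparse gradients.

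**Corollary 4 (Optimal rates).** *Fix $p,\Delta,L,\sigma$, let $T\to\infty$, and put $\kappa_c=T^{4(p-1)^2/(p(3p-2))}$. Below, $\widetilde\Theta$ hides a factor $\log^2(dT)$.*

1. *On instances with $\kappa_L=1$ and $\kappa_\sigma\le\kappa$, where $2\le\kappa\le d$, some second-moment method guarantees $O(R_T^{\rm sign})$ if and only if $\kappa=O(\kappa_c)$. Inverse-square Adam does so on this whole range.*
2. *On the same instances with $\kappa\ge\kappa_c$, the optimal worst-case rate is $\Theta\big(T^{-\theta}\sqrt{\min\{\kappa,T^{2\theta/(1+2\theta)}\}}\big)$ among recency-weighted methods. It is $\widetilde\Theta\big(T^{-\theta}\sqrt{\min\{\kappa,T^\theta\}}\big)$ among all second-moment methods.*
3. *With unrestricted profiles and $d\ge\sqrt T$, the optimal rate among all second-moment methods is $\widetilde\Theta(T^{-(p-1)/(2p)})$. Among recency-weighted methods it is $\Theta(T^{-2(p-1)^2/(p(3p-2))})$ for $p\le(9+\sqrt{17})/8$.*

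The corollary follows from Theorems 1–3, since $T^{-\theta}\sqrt{\kappa_c}\asymp R_T^{\rm sign}$ and $\kappa_c=o(T^\theta)$.

Some cases remain. We do not know whether the factor involving $\kappa_L$ in Theorem 1(a) is necessary. With unbalanced curvature and $p>(9+\sqrt{17})/8$, our bounds for recency-weighted methods do not meet. The upper bounds use the value of $p$, and they do not cover curvature or noise that grows with the gradient.

## Appendix A. Derivations Behind the Rates

Write $\boldsymbol\mu_t=\nabla f(\mathbf x_t)$, $\boldsymbol\xi_t=\mathbf g_t-\boldsymbol\mu_t$, $\mathbf b_t=\sqrt{\mathbf v_t}+\varepsilon_t$ and $\mathbf u_t=\mathbf m_t/\mathbf b_t$, with $\mathbf m_0=\mathbf v_0=\mathbf 0$. Let $\mathbb E_{t-1}$ denote expectation given $\mathcal F_{t-1}$. Both of our methods have bounded updates, so $\boldsymbol\mu_t$ is bounded over a finite horizon and the expectations in the upper bounds are finite.

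**Standard facts.** Integrating (GC) along a segment, and applying Cauchy–Schwarz to (GC), gives
$$
|f(\mathbf x')-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf x'-\mathbf x\rangle|\le\tfrac12\|\mathbf x'-\mathbf x\|_D^2,\qquad
\|\nabla f(\mathbf x')-\nabla f(\mathbf x)\|_1\le\sqrt L\,\|\mathbf x'-\mathbf x\|_D. \tag{5}
$$
Taking $\mathbf x=\mathbf x_1$ and $\mathbf x'=\mathbf x_1-D^{-1}\boldsymbol\mu_1$ shows that $\|\boldsymbol\mu_1\|_1\le\sqrt{2\Delta L}$. We also use the inequality of von Bahr and Esseen (1965): martingale differences $X_s$ satisfy $\mathbb E|\sum_sX_s|^p\le2\sum_s\mathbb E|X_s|^p$.

**The recursion (4) satisfies (3).** The first two conditions hold for each exponential, and hence for the mixture. Put $y=j/n$ and take the least $k$ with $2^k\ge1+y$. Then $k\le K$, and this term alone gives $w_j\ge\frac34\cdot\frac1{4(1+y)^2}\cdot\frac14$, using $1-x\ge4^{-x}$ on $[0,\frac12]$. The upper bound is immediate for $y\le1$. For $y>1$, put $x_k=y/2^k$. Then $y^2w_j\le\sum_kx_k^2e^{-x_k}\le\sum_k\min\{x_k^2,2/x_k\}\le16/3$, and $(1+y)^2\le4y^2$.

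**The alignment inequality.** The following one-coordinate estimate is the core of Theorem 1. Its potential comes from the follow-the-regularized-leader view of Adam (Ahn et al., 2024), and it pairs $u_{t-1}$ with the next gradient as in Cutkosky et al. (2023). The new part is the accounting of outliers by their waiting times in Steps 3 and 4.

**Lemma 5.** *Run inverse-square Adam with $2\le n\le T$. Fix a coordinate $i$ and drop it from the notation. Put $\Phi_t=m_t^2/b_t$, $\tau=\sigma_in^{1/p}$ and*
$$
U=\sum_{t=1}^T|\mu_t|+n\sum_{t=2}^T|\mu_t-\mu_{t-1}|,\qquad A=\frac{T\tau}{n}+\frac{\log T}{\sqrt n}\,\mathbb EU .
$$
*Then $|u_t|\le\sqrt n$, and*
$$
\mathbb E\Big[\sqrt{v_T}+\frac1n\sum_{t=1}^T\sqrt{v_t}\Big]\le CA, \tag{6}
$$
$$
\frac1n\sum_{t=1}^T\mathbb E\Phi_t\le4\sum_{t=1}^T\mathbb E[\mu_tu_{t-1}]+CA
+C\min\Big\{\sqrt n\,\sigma_iT^{1/p},\ \frac{n\sigma_i^2T^{2/p-1}}{\varepsilon}\Big\}. \tag{7}
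$$

**Proof.** Since $w_j\ge\beta^j$, Cauchy–Schwarz gives $m_t^2\le v_t\sum_j\beta^{2j}/w_j\le nv_t$. Hence $|u_t|\le\sqrt n$. By (3) we also have $\beta v_{t-1}+g_t^2\le v_t\le v_{t-1}+g_t^2$, and therefore
$$
\beta b_{t-1}\le b_t\le b_{t-1}+|g_t|,\qquad g_t^2/b_t\le2\big(\sqrt{v_t}-\beta\sqrt{v_{t-1}}\big). \tag{8}
$$

*Step 1: the size of the denominator.* By the triangle inequality, we may treat $\xi$ and $\mu$ separately. Subadditivity of $x^{p/2}$ and Jensen's inequality give
$$
\mathbb E\Big(\sum_{j<t}w_j\xi_{t-j}^2\Big)^{1/2}\le\sigma_i\Big(\sum_{j<t}w_j^{p/2}\Big)^{1/p}\le C\tau,
$$
where the last step uses $p>1$.

Partition $\{1,\dots,T\}$ into consecutive blocks $J_1,J_2,\dots$ with lengths in $[n,2n)$, and let $\bar\mu_k=\max_{t\in J_k}|\mu_t|$. The maximum over a block is at most the block average plus the variation within the block. Thus $\sum_k\bar\mu_k\le U/n$. For $t\in J_l$, (3) gives
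$$
\Big(\sum_{j<t}w_j\mu_{t-j}^2\Big)^{1/2}\le C\sqrt n\sum_{k\le l}\frac{\bar\mu_k}{\max\{1,l-k\}} .
$$
This is at most $CU/\sqrt n$ for each $t$, and its sum over $t$ is at most $C\sqrt n\,U\log T$. This proves (6). Together with (8), it yields
$$
\sum_t\mathbb E[g_t^2/b_t]\le CA. \tag{9}
$$

*Step 2: the potential.* Define $e_t=\Phi_t-\beta\Phi_{t-1}-2g_tu_{t-1}$. Summing and using unbiasedness,
$$
\frac1n\sum_t\mathbb E\Phi_t\le2\sum_t\mathbb E[\mu_tu_{t-1}]+\sum_t\mathbb Ee_t .
$$
We have $m_t=\beta m_{t-1}+g_t$. Applying $b_t\ge\beta b_{t-1}$ either before or after expanding $m_t^2$ gives the two bounds
$$
e_t\le\frac{2g_t^2}{b_{t-1}},\qquad e_t\le4|g_tu_{t-1}|+\frac{g_t^2}{b_t}. \tag{10}
$$
Call $t$ a *jump* if $|g_t|>20b_{t-1}$. At any other time, $b_t\le21b_{t-1}$ and so $e_t\le42g_t^2/b_t$. By (9), these times contribute at most $CA$. The same holds for the terms $g_t^2/b_t$ in the second bound of (10), so we omit those terms from now on.

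*Step 3: waiting times.* The *level* of a jump $t$ is the integer $\ell$ with $G_\ell\le|g_t|<2G_\ell$, where $G_\ell=2^\ell\tau$. If $s<t$ are jumps of level $\ell$, then (3) and the definition of a jump give
$$
\frac{G_\ell}{5(1+(t-s)/n)}\le b_{t-1}<\frac{G_\ell}{10}.
$$
Consequently
$$
t-s>n\qquad\text{and}\qquad\frac1{b_{t-1}}\le\frac{10(t-s)}{nG_\ell}. \tag{11}
$$
In particular, each block contains at most two jumps of each level. Hence the jumps in $J_k$ with $|g_t|\le2|\mu_t|$ satisfy $\sum|g_t|\le16\bar\mu_k$. By the second bound in (10), all such jumps together contribute at most $64U/\sqrt n$.

*Step 4: outliers.* Call the remaining jumps *outliers*. They have $|g_t|>2|\mu_t|$, and hence $|g_t|\le2|\xi_t|$. An outlier is *repeated* if an earlier outlier has the same level, and *fresh* otherwise. Apply (11) to consecutive outliers of one level. Their waiting times sum to at most $T$, so on every sample path
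$$
\sum_{t\text{ repeated, of level }\ell}\frac1{b_{t-1}}\le\frac{10T}{nG_\ell}. \tag{12}
$$
By the first bound in (10), the repeated outliers with $\ell<0$ contribute at most $\sum_{\ell<0}80TG_\ell/n=80T\tau/n$.

For the other outliers we use the second bound in (10). Let $E_t$ be any $\mathcal F_t$-measurable event on which $t$ is an outlier. Conditional Cauchy–Schwarz, followed by Young's inequality with $\Phi_{t-1}=u_{t-1}^2b_{t-1}$, gives
$$
\begin{aligned}
4|u_{t-1}|\,\mathbb E_{t-1}\big[|g_t|\mathbf 1_{E_t}\big]
&\le4|u_{t-1}|(2\sigma_i)^{p/2}\Big(\mathbb E_{t-1}\big[|g_t|^{2-p}\mathbf 1_{E_t}\big]\Big)^{1/2}\\
&\le\frac{\Phi_{t-1}}{4n}+64\tau^p\,\mathbb E_{t-1}\Big[\frac{|g_t|^{2-p}\mathbf 1_{E_t}}{b_{t-1}}\Big].
\end{aligned}
$$
A similar split into the powers $p$ and $2-p$ appears in Jin et al. (2026).

First let $E_t$ be the event that $t$ is a repeated outlier with $\ell\ge0$. By (12), the expectations of the last term sum to at most
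$$
\frac{C\tau^pT}{n}\sum_{\ell\ge0}G_\ell^{1-p}\le\frac{CT\tau}{n}.
$$

It remains to treat the fresh outliers. Let $X=\max_t|\xi_t|$, so that $\mathbb EX^p\le T\sigma_i^p$. Each level has at most one fresh outlier. Summing geometric series gives $\sum_{\text{fresh}}|g_t|\le CX$ and, since $p<2$, also $\sum_{\text{fresh}}|g_t|^{2-p}\le CX^{2-p}$. Using $|u_{t-1}|\le\sqrt n$, their expected contribution is at most $C\sqrt n\,\sigma_iT^{1/p}$. Alternatively, apply the conditional estimate above with $b_{t-1}\ge\varepsilon$. This bounds the contribution by
$$
\frac1{4n}\sum_t\mathbb E\Phi_t+\frac{C\tau^p\,\mathbb EX^{2-p}}{\varepsilon}\le\frac1{4n}\sum_t\mathbb E\Phi_t+\frac{Cn\sigma_i^2T^{2/p-1}}{\varepsilon}.
$$

In total, at most $\frac1{2n}\sum_t\mathbb E\Phi_t$ has appeared on the right-hand side. Moving it to the left proves (7). ∎

**Proof of Theorem 1.** We first prove a bound for a general window $n$. Let $\nu=\min\{n,\kappa_L\}$ and $\gamma=\sigma n^{-\theta}$. Suppose that $n\ge C_0\log^2T$ for a sufficiently large $C_0=C_0(p)$, and that
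$$
\min\{n,\kappa_\sigma\}\,n^{2\theta}\le T^{2\theta},\qquad \Delta L\sqrt\nu\,n^{1+2\theta}\le\sigma^2T. \tag{W}
$$
The first condition implies $n\le T$. We claim that the choice
$$
\varepsilon=\frac{n\gamma}{d},\qquad \eta=\frac{\gamma}{nL\sqrt\nu}
$$
gives $R_T\le C\gamma$. Define
$$
P=\frac1{nT}\sum_{t,i}\mathbb E\Phi_{t,i},\qquad
V=\frac nT\sum_{t=2}^T\mathbb E\|\boldsymbol\mu_t-\boldsymbol\mu_{t-1}\|_1,\qquad \delta=\frac{\log T}{\sqrt n}.
$$
In the notation of Lemma 5, $T^{-1}\sum_iA_i=\gamma+\delta(R_T+V)$.

*Movement.* Since $u_{t,i}^2\le\min\{n,\Phi_{t,i}/\varepsilon\}$,
$$
\frac1T\sum_t\mathbb E\|\mathbf u_t\|_D^2\le L\min\Big\{n,\frac{\kappa_LP}{\gamma}\Big\}\le\nu L\Big(1+\frac P\gamma\Big).
$$
The second inequality in (5) and Cauchy–Schwarz then give $V\le\gamma\sqrt{1+P/\gamma}\le\gamma+P$.

*Energy.* Apply the first inequality in (5) with $\mathbf x=\mathbf x_t$ and $\mathbf x'=\mathbf x_{t-1}$, and sum over $t\ge2$. The second condition in (W) says that $\Delta/(\eta T)\le\gamma$. Therefore
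$$
\frac1T\sum_t\mathbb E\langle\boldsymbol\mu_t,\mathbf u_{t-1}\rangle
\le\frac\Delta{\eta T}+\frac{\eta\nu L}{2}\Big(1+\frac P\gamma\Big)\le\gamma+\delta(\gamma+P).
$$
After summing over $i$ and dividing by $T$, the minimum in (7) is at most
$$
\gamma\min\big\{\sqrt n\,(n/T)^\theta,\ \kappa_\sigma(n/T)^{2\theta}\big\}\le\gamma,
$$
by the first condition in (W). Thus (7) yields
$$
P\le C\gamma+C\delta(R_T+P).
$$

*Stationarity.* The usual momentum decomposition reads
$$
\frac{\mathbf m_t}{n}-\boldsymbol\mu_t=-\beta^t\boldsymbol\mu_1+\sum_{s=2}^t\beta^{t-s+1}(\boldsymbol\mu_{s-1}-\boldsymbol\mu_s)+\frac1n\sum_{s=1}^t\beta^{t-s}\boldsymbol\xi_s .
$$
Average the expected $\ell_1$ norms of the three terms over $t$. The first is at most $n\sqrt{2\Delta L}/T\le\sqrt2\gamma$, by (W) and $n\le T$. The second is at most $V$. The third is at most $2\gamma$, by von Bahr–Esseen. Moreover $|m_{t,i}|\le\Phi_{t,i}+b_{t,i}$, so (6) gives
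$$
\frac1{nT}\sum_t\mathbb E\|\mathbf m_t\|_1\le P+C\gamma+C\delta(R_T+V).
$$
Hence $R_T\le C(\gamma+P)+C\delta R_T$. If $C_0$ is large, then $\delta$ is small enough to absorb the $\delta$-terms here and in the bound on $P$. This gives $R_T\le C\gamma$, as claimed.

For part (a), take
$$
n=\Big\lfloor\min\Big\{\Big(\frac{\sigma^2T}{\Delta L\sqrt{\kappa_L}}\Big)^{\frac1{1+2\theta}},\ \max\big\{T\kappa_\sigma^{-\frac1{2\theta}},\,T^{\frac{2\theta}{1+2\theta}}\big\}\Big\}\Big\rfloor .
$$
Then (W) holds, $n\ge C_0\log^2T$ for $T\ge T_0$, and $C\gamma$ is at most the stated bound.

For part (b), replace both $\nu$ and $\min\{n,\kappa_\sigma\}$ by $n$. The argument above then uses $\varepsilon$ only through $0<\varepsilon\le n\gamma/d$. Scale $\boldsymbol\sigma$ up so that its $\ell_1$ norm is $\Gamma$, which preserves (HT). The choice $n=\lfloor T^{\min\{2\theta/(1+2\theta),\,2/(3+4\theta)\}}\rfloor$ satisfies (W) and gives the stated rate. The first exponent is the minimum exactly when $4\theta^2+\theta\le1$, that is, when $p\le(9+\sqrt{17})/8$. ∎

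**Proof of Theorem 2.** Fix a coordinate $i$ and drop it from the notation. As is standard for AdaGrad (Ward et al., 2019), we compare $b_t$ with a predictable denominator. Put
$$
\hat b_t=\sqrt{v_t-g_t^2}+\varepsilon,\qquad z_t=1-\hat b_t/b_t,\qquad q_t=\mathbb E_{t-1}\big[z_t+|u_t|^p\big].
$$
Then $\hat b_t$ is $\mathcal F_{t-1}$-measurable, $0\le z_t\le|u_t|\le1$, and $u_t=g_t(1-z_t)/\hat b_t$.

*Step 1: the $q_t$ have a logarithmic sum.* Let $S_t=\sum_{s\le t}g_s^2$. For fixed $g_t$, the quantity $z_t$ is nonincreasing in $v_t-g_t^2$, and $v_t-g_t^2\ge S_{t-1}$. Hence
$$
\sum_tz_t\le\sum_t\Big(1-\frac{\sqrt{S_{t-1}}+\varepsilon}{\sqrt{S_t}+\varepsilon}\Big)\le\log\big(1+\sqrt{S_T}/\varepsilon\big).
$$
The times with $|g_t|\le\varepsilon/T$ contribute at most $1$ to $\sum_t|u_t|^p$. The other values of $|g_t|$ lie in at most $1+\log_2(1+T\sqrt{S_T}/\varepsilon)$ dyadic ranges. If $s<t$ are consecutive times in one range, then $b_t\ge(T/(t-s))^{1/p}|g_s|$, so $|u_t|^p\le4(t-s)/T$. Including its first time, each range therefore contributes at most $5$.

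By (5), $\|\boldsymbol\mu_t\|_1\le(T+1)\sqrt{\Delta L}$, and so $\mathbb E\sqrt{S_T}\le CT^2\Gamma$. Since $\varepsilon=\Gamma/d$, Jensen's inequality gives
$$
\sum_t\mathbb Eq_t\le\Lambda:=C\log(dT).
$$

*Step 2: one-step alignment.* Define
$$
\psi_t=\min\{|\mu_t|,\ \mu_t^2/\hat b_t\}\,\mathbf 1\{|\mu_t|\ge64\sigma_iq_t^\theta\}.
$$
We claim that $\mu_t\mathbb E_{t-1}u_t\ge\psi_t/16-64\sigma_iq_t$. By symmetry, assume $\mu_t\ge0$. There are three cases.

- If $\mu_t<64\sigma_iq_t^\theta$, then $\mathbb E_{t-1}|u_t|\le q_t^{1/p}$ gives $|\mu_t\mathbb E_{t-1}u_t|\le64\sigma_iq_t$.
- If $\mu_t\ge64\sigma_iq_t^\theta$ and $q_t\le1/4$, then Hölder's inequality gives $|\mathbb E_{t-1}[\xi_tz_t]|\le\sigma_iq_t^\theta$. Thus
$$\hat b_t\,\mathbb E_{t-1}u_t=\mu_t(1-\mathbb E_{t-1}z_t)-\mathbb E_{t-1}[\xi_tz_t]\ge\mu_t/2 .$$
- If $\mu_t\ge64\sigma_iq_t^\theta$ and $q_t>1/4$, then $\mu_t\ge32\sigma_i$, so $g_t<0$ has conditional probability at most $1/32$. Also $\mathbb E_{t-1}|u_t|\ge q_t/2>1/8$. Hence $\mathbb E_{t-1}u_t\ge1/8-2/32=1/16$.

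This proves the claim. Combining it with (5), Step 1 and $u_t^2\le|u_t|^p$ gives
$$
\sum_{t,i}\mathbb E\psi_{t,i}\le16\Big(\frac\Delta\eta+\frac{\eta L\Lambda}{2}+64\sigma\Lambda\Big)\le C\Gamma\Lambda .
$$

*Step 3: removing the denominator.* For every $\zeta\in(0,1]$, the definition of $\psi_t$ gives
$$
|\mu_t|\le64\sigma_iq_t^\theta+\zeta\hat b_t+\psi_t/\zeta .
$$
Let $\|\cdot\|_p$ denote the $\ell_p$ norm over $t=1,\dots,T$, and put $H=1+\log T$. Since $(v_t-g_t^2)^{p/2}\le\sum_{j\ge1}(T/j)|g_{t-j}|^p$, we have
$$
\|\hat b\|_p\le HT^{1/p}(\varepsilon+\|g\|_p).
$$
First take $\ell_p$ norms in the bound on $|\mu_t|$, with $\zeta=1/(2HT^{1/p})$. Using $q_t\le2$,
$$
\|g\|_p\le\|\xi\|_p+C\sigma_iT^{1/p}+\tfrac12(\varepsilon+\|g\|_p)+2HT^{1/p}\sum_t\psi_t .
$$
Rearranging, taking expectations and summing over coordinates gives $\sum_i(\varepsilon+\mathbb E\|g_{\cdot,i}\|_p)\le CHT^{1/p}\Gamma\Lambda$.

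Now average the bound on $|\mu_t|$ over $t$ and sum over $i$. Jensen's inequality and $T^{-1}\sum_t\hat b_t\le T^{-1/p}\|\hat b\|_p$ give, for every $\zeta\in(0,1]$,
$$
R_T\le64\sigma(\Lambda/T)^\theta+C\Gamma\Lambda\Big(\zeta H^2T^{1/p}+\frac1{\zeta T}\Big).
$$
The choice $\zeta=H^{-1}T^{-(1+1/p)/2}$ yields $R_T\le C\Gamma\Lambda HT^{-\theta/2}$. ∎

**Proof of Theorem 3.** Let $N_*=T^\theta$ in part (a) and $N_*=T^{2\theta/(1+2\theta)}$ in part (b). Put
$$
N=\lfloor\min\{\kappa-1,N_*\}\rfloor,\qquad k=\Big\lceil\frac d{N+1}\Big\rceil,\qquad \alpha=\frac{\sigma T^{-\theta}}{16k}.
$$
Then $N\ge\frac14\min\{\kappa,N_*\}$ and $kN/6\le d-k\le kN$. Call the first $k$ coordinates *control* coordinates and the others *corridor* coordinates.

*The objective.* Set $c_i=-6\alpha$ on control coordinates and $c_i=\alpha/\sqrt N$ on corridor coordinates. Let $f(\mathbf x)=h(\langle\mathbf c,\mathbf x\rangle)$, where
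$$
h'(z)=\min\{1,\max\{0,1+z/(2\Delta)\}\}.
$$
Then $f$ is convex and $f(\mathbf 0)-\inf f=\Delta$. Its gradient is Lipschitz in $\ell_2$ with constant $\|\mathbf c\|_2^2/(2\Delta)$. In both parts $N\le T^{2\theta/(1+2\theta)}$, so
$$
d\|\mathbf c\|_2^2\le2kN\cdot37k\alpha^2\le N\sigma^2T^{-2\theta}\le\Delta L .
$$
Thus (GC) holds with $L_i=L/d$.

Write $Z_t=\langle\mathbf c,\mathbf x_t\rangle$ and $h_t=h'(Z_t)$. Whenever $Z_t\ge0$,
$$
\|\nabla f(\mathbf x_t)\|_1=\|\mathbf c\|_1\ge\frac{k\alpha\sqrt N}{6}\ge\frac{\sigma T^{-\theta}}{192}\sqrt{\min\{\kappa,N_*\}} .
$$
It therefore suffices to construct oracles under which $\Pr(Z_t\ge0)\ge1/4$ for every $t\le T$.

*The oracles.* At each step, an independent rare event occurs with probability $\rho=1/(2T)$. Every control coordinate reports $\alpha-\alpha(1+6h_t)/\rho$ on this event and $\alpha$ otherwise. The report has mean $-6\alpha h_t$, and its centered $p$th moment is at most $(7\alpha)^p(1+\rho^{1-p})\le(14\alpha T^\theta)^p$. The event $\mathcal Q$ that no rare event occurs in $T$ steps has probability at least $1/2$.

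In part (a), each corridor coordinate reports $\pm\alpha$. The plus signs occupy a uniformly random subset, whose size is an unbiased rounding of $(d-k)(1+h_t/\sqrt N)/2$ to an adjacent integer.

In part (b), every corridor coordinate reports $\alpha\sqrt N\,y_ts_t$. Here the $y_t$ are independent Bernoulli variables with mean $1/N$, independent of the rare events. The sign $s_t$ has mean $h_t$ and is conditionally independent of $y_t$.

Both corridor oracles are unbiased. Their centered $L^p$ norms are at most $2\alpha$ and $2\alpha N^{\theta-1/2}$, respectively. By the choice of $N_*$, each is at most $2\alpha T^\theta/N$. Hence (HT) holds with $\sigma_i=14\alpha T^\theta$ on control coordinates and $\sigma_i=2k\alpha T^\theta/(d-k)$ on corridor coordinates. These scales sum to $\sigma$, and
$$
\kappa_\sigma\le d\|\boldsymbol\sigma\|_\infty/\sigma\le d/k\le N+1\le\kappa .
$$

*Part (a).* On $\mathcal Q$, every observed entry has magnitude $\alpha$, so all coordinates have the same denominator. Thus $-\mathbf x_t$ is a nonnegative linear combination of $\mathbf g_1,\dots,\mathbf g_{t-1}$. At each step the corridor signs sum to at most $k\sqrt N+2$, and so
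$$
\langle\mathbf c,\mathbf g_s\rangle\le-6k\alpha^2+\frac{\alpha^2}{\sqrt N}\big(k\sqrt N+2\big)<0 .
$$
Hence $Z_t\ge0$ for all $t\le T$ on $\mathcal Q$.

*Part (b).* By rescaling $\varepsilon_t$ and the coefficient of the gradient step, we may assume that $\sum_ja_{t,j}=\sum_jw_{t,j}=1$. Steps with zero numerator weights only apply weight decay and need no estimate. Fix $t$, drop it from the weights, and index the Bernoulli variables by their lag. We claim that
$$
\mathbb E\,\frac{\sum_ja_jy_j}{\sqrt{\sum_jw_jy_j}}\le\frac2{\sqrt N}. \tag{13}
$$

Let $\bar a_j=\sum_{l\ge j}a_l$ and $\bar w_j=\sum_{l\ge j}w_l$. Since $a_l=r_lw_l$ with $r_l$ nonincreasing, $\bar a_j\le\bar w_j$. Fix $j$ with $a_j>0$ and put $S=\sum_{l\ge j}w_ly_l$. For $l>j$ with $w_l>0$, exchanging $y_j$ and $y_l$ shows that $\mathbb E[y_l/S]\ge\mathbb E[y_j/S]$, because $w_l\le w_j$. Therefore
$$
1\ge\sum_{l\ge j,\ w_l>0}w_l\,\mathbb E[y_l/S]\ge\bar w_j\,\mathbb E[y_j/S].
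$$
By Cauchy–Schwarz, $\mathbb E[y_j/\sqrt S]\le(N\bar w_j)^{-1/2}\le(N\bar a_j)^{-1/2}$. The sum under the root in (13) is at least $S$, and
$$
\sum_{j:\,a_j>0}\frac{a_j}{\sqrt{\bar a_j}}\le2\sum_j\big(\sqrt{\bar a_j}-\sqrt{\bar a_{j+1}}\big)=2 .
$$
This proves (13).

Whatever the signs are, every corridor coordinate satisfies
$$
|u_{t,i}|\le\bar u_t:=\frac{\alpha\sqrt N\sum_ja_{t,j}y_{t-j}}{\alpha\sqrt N\big(\sum_jw_{t,j}y_{t-j}\big)^{1/2}+\varepsilon_t}.
$$
The variable $\bar u_t$ depends only on the Bernoulli sequence. Dropping either term of its denominator and using (13),
$$
\sqrt N\,\mathbb E\bar u_t\le\min\Big\{2,\frac\alpha{\varepsilon_t}\Big\}\le\frac{3\alpha}{\alpha+\varepsilon_t}.
$$
On $\mathcal Q$, every control coordinate has $u_{t,i}=\alpha/(\alpha+\varepsilon_t)$. Unrolling (1), there are deterministic $\pi_{t,s}\ge0$ such that, on $\mathcal Q$,
$$
Z_t\ge k\alpha\Big(\sum_{s<t}\pi_{t,s}\frac{6\alpha}{\alpha+\varepsilon_s}-\sum_{s<t}\pi_{t,s}\sqrt N\,\bar u_s\Big).
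$$
The second sum is nonnegative and independent of $\mathcal Q$, and its mean is at most half of the first sum. Markov's inequality gives $\Pr(Z_t\ge0)\ge\frac12\Pr(\mathcal Q)\ge\frac14$. ∎
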